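# The Smallest Formulations with a Given Gap for Uncapacitated Concave-Cost Network Flow with a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how large a linear or semidefinite formulation must be to approximate, within a factor $\rho$, the uncapacitated multi-commodity flow problem with concave piecewise linear costs on a directed network. The number $K$ of origin-destination pairs is fixed, the number $n$ of nodes grows, and a formulation must keep its guarantee when the arc costs are rescaled. We show that the smallest worst-case size is $n^{\Theta(\omega)+O(1)}$. Here $\omega=\omega(K,\rho)$ is the least treewidth that can always be reached, at no more than $\rho$ times the optimal cost, by routing over disaggregated copies of nodes and arcs. An explicit linear program attains this size, and semidefinite programs do no better. We then estimate $\omega$. There is an exact linear formulation of size $n^{O(K\log K)}$, and every constant gap already requires size $n^{\Omega(K\log K)}$. For any exponent that is at least six and does not depend on $K$, the best possible gap is $\Theta(\sqrt K)$. The lower bounds use no complexity assumption.

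**Keywords:** multi-commodity network flows, concave costs, disaggregation, extended formulations, treewidth.

## 1 Introduction

Economies of scale in freight transportation and telecommunications lead to multi-commodity flow problems with concave piecewise linear costs. The usual way to tighten their linear programming (LP) relaxations is to disaggregate variables, which enlarges the model. For uncapacitated problems with a fixed number of commodities, we characterize how large a model must be to guarantee a given degree of tightness.

Let $G=(V,A)$ be a directed network with $n$ nodes and no loops or parallel arcs. Commodity $k=1,\dots,K$ must send $d^k>0$ units from its origin $O(k)$ to a different, reachable node $D(k)$. The origins and destinations form the set $T$ of *terminals*. Arcs have no capacities, and the cost of a total flow $x$ on arc $a$ is

$$g_a(0)=0,\qquad g_a(x)=\min_{s\in S_a}\,(f_a^s+c_a^s x)\quad\text{for }x>0,$$

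where $S_a$ is a finite set of segments and $f_a^s,c_a^s\ge0$. These functions are nondecreasing and subadditive.

A *routing* selects one path for each commodity. Let $J_a$ be the set of commodities that use arc $a$, and write $d(J)=\sum_{k\in J}d^k$. The *cost vector* of the routing has entries $\gamma_a=g_a(d(J_a))$. Some routing is optimal among all flows (Lemma 4). We write $Z$ for the optimal cost, and $Z(\lambda)$ for the optimal cost when each $g_a$ is multiplied by a weight $\lambda_a\ge0$.

Croxton, Gendron and Magnanti [11] compare three models, called basic, strong and extended, for a wider class of costs. They prove that the relaxation of the extended model replaces each arc cost by its lower convex envelope in the commodity flows. No convex description of a single arc is tighter, yet a gap remains, and much of their study concerns the choice between a small model and a tight one. This raises a broader question: what is the best gap that *any* model of a given size can guarantee?

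A *semidefinite formulation of size $r$* for an instance is a set $Q\subseteq\mathbb R^A$ with two properties:

- It contains the cost vector of every routing.
- It is an affine image of the set of positive semidefinite $r\times r$ matrices that satisfy some linear equations.

It is a *linear formulation* if the matrices are diagonal, that is, if it has $r$ nonnegative variables. Its *gap is at most $\rho$* if

$$\inf_{\gamma\in Q}\lambda\cdot\gamma\ \ge\ Z(\lambda)/\rho\qquad\text{for all }\lambda\ge0. \tag{1}$$

A formulation may depend arbitrarily on the network, the demands and the functions $g_a$. Only the weights are confined to the objective. The three relaxations in [11] are linear formulations in this sense, with $\gamma_a$ equal to the objective terms of arc $a$.

Let $\tau_{LP}(K,\rho)$ be the infimum of the exponents $\tau\ge0$ such that all instances with at most $K$ commodities have linear formulations with gap at most $\rho$ and size $O(n^\tau)$. The implied constant may depend on $K$, $\rho$ and $\tau$. Define $\tau_{SDP}(K,\rho)$ in the same way for semidefinite formulations.

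We describe these exponents by disaggregating the network itself. A *layout* is a finite directed network $H$ that contains $T$, together with a map $h$ from its nodes to $V$ that fixes $T$ and sends arcs to arcs. Each arc of $H$ receives the cost function of its image. The *cost* of the layout is the least cost of a routing in $H$, so different copies of an arc are paid for separately. Its *width* is the treewidth of $H-T$, with directions ignored. Let $Z_w$ be the least cost of a layout of width at most $w$, and define

$$\omega(K,\rho)=\min\{w\ge1:\ Z_w\le\rho Z\text{ for every instance with at most }K\text{ commodities}\}.$$

**Theorem 1** *For every $K\ge1$ and every $\rho\ge1$,*

$$\tfrac13\,\omega(K,\rho)-1\ \le\ \tau_{SDP}(K,\rho)\ \le\ \tau_{LP}(K,\rho)\ \le\ 3\,\omega(K,\rho)+3 .$$

The same gap $\rho$ appears on both sides. Our second result estimates $\omega$.

**Theorem 2** *Let $K\ge2$.*

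*(a) $\omega(K,1)=O(K\log K)$. For every fixed $\rho\ge1$, $\omega(K,\rho)=\Omega(K\log K)$, with a constant that depends on $\rho$.*

*(b) For $2\le\rho\le\sqrt K$, $\omega(K,\rho)$ is $\Omega\big(K/(\rho\log\rho)^2\big)$ and $O\big((K/\rho)\log K\big)$.*

*(c) $\omega(K,\rho)\ge\lfloor\sqrt K\rfloor/(2\rho)$ for all $\rho\ge1$, and $\omega(K,\rho)=1$ for $\rho\ge3\sqrt K$.*

Together, the theorems settle both ends of the trade-off.

**Corollary 3** *For every fixed $\rho\ge1$, both $\tau_{LP}(K,\rho)$ and $\tau_{SDP}(K,\rho)$ are $\Theta(K\log K)$. For each fixed $K$, linear formulations of size $O(n^6)$ achieve gap $3\sqrt K$, while semidefinite formulations of size $O(n^\tau)$ cannot guarantee a gap below $\lfloor\sqrt K\rfloor/(6\tau+6)$.*

Section 2 discusses earlier work. Section 3 constructs the linear program behind the upper bound of Theorem 1, and Section 4 proves the lower bound. Section 5 proves Theorem 2, and Section 6 draws conclusions. The Appendix proves a lemma on matrix factorizations.

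## 2 Prior Literature

Erickson, Monma and Veinott [15] solve single-commodity concave-cost problems with few terminals by dynamic programming. Martin, Rardin and Campbell [21] show how such recursions yield linear programs, and our model follows their approach. When all costs are pure fixed charges, the problem is the directed Steiner network problem. Feldman and Ruhl [16] solve it in time $n^{O(K)}$, and Feldmann and Marx [17] show that its minimal solutions have treewidth $O(K)$.

Chekuri, Even, Gupta and Segev [9] approximate that problem within $O(K^{1/2+\varepsilon})$ by means of junction trees, and Antonakopoulos [2] treats concave costs. The factor $3\sqrt K$ in Theorem 2 comes from their argument. Dinur and Manurangsi [12] prove hardness within $K^{1/4-o(1)}$ under exponential time hypotheses. The bipartite networks of Section 5.2 go back to Dodis and Khanna [13].

Lower bounds on formulations rest on the factorization theorems of Yannakakis [26] and of Gouveia, Parrilo and Thomas [18]. Chan, Lee, Raghavendra and Steurer [8] and Lee, Raghavendra and Steurer [20] show that standard hierarchies are optimal formulations for constraint satisfaction. Our Lemma 9 adapts the proof in [20] to arbitrary alphabets. The preprint [25] uses parity equations to bound the size of semidefinite formulations for Steiner tree problems. Those problems have one origin, so they have polynomial exact formulations when $K$ is fixed.

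Our parity construction follows Grigoriev [19] and Schoenebeck [23]. Atserias, Bulatov and Dalmau [3] and Carbonnel, Romero and Živný [7] relate treewidth to the exactness of particular relaxations of constraint satisfaction problems. Romero, Wrochna and Živný [22] study approximation by structures of small treewidth.

Undirected graphs covered by few shortest paths are studied by Dumas et al. [14], Baste et al. [4] and Chen et al. [10]. The last of these papers obtains treewidth $\Omega(K\log K)$ from expanders of large girth, the same effect that produces our logarithmic factor. Cao, Qi and Wang [6] and Amiri [1] solve the directed disjoint shortest paths problem for fixed $K$. Amiri decomposes the graph into regions that the paths cross only a few times, and our Lemma 10 has a similar purpose.

We are not aware of an earlier characterization of the trade-off between size and gap, over all linear or semidefinite formulations, for a network design problem.

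## 3 The Nested Model

We begin with two elementary facts.

**Lemma 4** *(i) Some routing is optimal among all flows and consists of paths that are unique shortest paths in their union, for suitable positive arc lengths.*

*(ii) Suppose a map between two networks fixes the terminals and sends each arc to an arc with the same cost function. Then the image of any routing contains a routing of no greater cost.*

**Proof:** (i) Take any feasible flow. On each arc that it uses, select a segment $(f_a,c_a)$ that attains its cost. Give these arcs lengths $c_a+\varepsilon_a$, with $\varepsilon_a>0$ small and generic. Shortest paths are then unique, and they are also shortest for the lengths $c_a$. Since $g_a(x)\le f_a+c_ax$ for all $x\ge0$, sending each commodity along its shortest path does not increase the cost. There are finitely many routings, so the claim follows.

(ii) Merging arcs does not increase the cost, by subadditivity. Neither does shortening the image walks to paths, by monotonicity. ■

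Fix $w\ge1$. A *request* is a triple $(k,u,v)$, which asks for a walk from $u$ to $v$ for commodity $k$. A *state* is a set of requests that together mention at most $w+1$ nonterminal nodes. The root state is $C_0=\{(k,O(k),D(k)):1\le k\le K\}$. There are two kinds of rules.

- For each arc $a=(u,v)$ and each set $J$ of commodities, the *arc rule* $(a,J)$ has no input. Its output is $\{(k,u,v):k\in J\}$.
- A *merge rule* has input states $C_1,C_2$ and an output state $C$. It is present whenever each $(k,u,v)\in C$ has a chain $u=u_0,\dots,u_j=v$ with every $(k,u_{i-1},u_i)$ in $C_1\cup C_2$.

Let $\mathrm{in}(m,C)\in\{0,1,2\}$ count the inputs of rule $m$ that equal $C$. The *nested model of width $w$* has one variable $z_m\ge0$ for each rule:

$$\min\ \sum_{a\in A}\lambda_a\sum_J g_a(d(J))\,z_{(a,J)} \tag{2}$$

subject to:

$$\sum_{m\text{ with output }C}z_m-\sum_m \mathrm{in}(m,C)\,z_m=\begin{cases}1,&C=C_0,\\0,&\text{otherwise,}\end{cases}\qquad\text{for every state }C. \tag{3}$$

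There are at most $2^{K(2K+w+1)^2}(n+1)^{w+1}$ states. For fixed $K$ and $w$, the model therefore has $O(n^{3w+3})$ variables.

**Proposition 5** *The optimal value of the nested model lies between $Z(\lambda)$ and $Z_w(\lambda)$, the least weighted cost of a layout of width at most $w$.*

**Proof:** Say that commodity sets $(J_a)_{a\in A}$ *serve* a state if, for each of its requests $(k,u,v)$, the arcs with $k\in J_a$ contain a walk from $u$ to $v$. Let $\pi(C)$ be the smaller of $Z(\lambda)$ and the least value of $\sum_a\lambda_ag_a(d(J_a))$ over the families that serve $C$. Then $\pi(C_0)=Z(\lambda)$.

The output of an arc rule satisfies $\pi(C)\le\lambda_ag_a(d(J))$. For a merge rule, taking unions of the commodity sets gives $\pi(C)\le\pi(C_1)+\pi(C_2)$. Multiplying (3) by $\pi(C)$ and summing over the states shows that (2) is at least $Z(\lambda)$.

Now take a layout $(H,h)$ of width at most $w$ and a routing in it. In a tree decomposition of $H-T$, assign each arc of $H$ to a bag that contains its nonterminal ends. After duplicating and pruning bags, we obtain a rooted binary tree whose leaves are the arcs of $H$. Let $A_t$ be the set of arcs below tree node $t$. A nonterminal node that meets both $A_t$ and its complement belongs to the bag of $t$.

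For every maximal subpath in $A_t$ of the path of commodity $k$, say from $u$ to $v$, form the request $(k,h(u),h(v))$. These requests form a state. Each leaf gives an arc rule, each other tree node gives a merge rule, and the root has state $C_0$. Letting $z_m$ count the uses of rule $m$ gives a solution of (3) with the cost of the routing. ■

**Proof of the upper bound in Theorem 1:** Take $w=\omega(K,\rho)$. Let $Q$ consist of all $\gamma$ such that $\rho\gamma_a\ge\sum_Jg_a(d(J))z_{(a,J)}$ for all $a$, for some feasible $z$. By Proposition 5,

$$Z(\lambda)/\rho\le\min_{\gamma\in Q}\lambda\cdot\gamma\le Z(\lambda)\qquad\text{for all }\lambda\ge0.$$

Since $Q$ is a polyhedron that is closed upward, the second inequality implies that it contains the cost vector of every routing. The first inequality is (1). Slack variables add only $|A|$ to the size. ■

Thus the nested model bounds the optimum from above, and dividing its objective by $\rho$ turns it into a relaxation. For $\rho=1$ it is exact.

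## 4 The Optimality Property

Suppose an instance has no cheap layout of small width. We construct a network with no cheap routing that nevertheless appears to have one when only $w$ nodes are examined at a time. We then show that a small formulation cannot detect the difference.

We use the following theorem of Seymour and Thomas [24]. If a graph $F$ has treewidth at least $t$, then it has a *haven*: a map that assigns to every set $W$ of at most $t$ nodes a component $\beta(W)$ of $F-W$, with $\beta(W')\subseteq\beta(W)$ whenever $W\subseteq W'$.

### 4.1 Consistent Covers

A *cover* of $G$ specifies a finite nonempty label set $\Sigma_v$ for each node, with a single label for each terminal. It also specifies a relation $R_a\subseteq\Sigma_u\times\Sigma_v$ for each arc $a=(u,v)$. We regard the cover as a network with nodes $(v,\sigma)$, with an arc of cost $g_a$ for each pair in $R_a$, and with the same terminals as $G$.

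Let $\Omega=\prod_v\Sigma_v$ be the set of labelings. Let $L_w(\Omega)$ be the span of the real functions on $\Omega$ that depend on at most $w$ coordinates. A *pseudo-expectation of level $w$* is a linear functional $\mu$ on the functions on $\Omega$ such that $\mu(1)=1$ and $\mu(p^2)\ge0$ for all $p\in L_w(\Omega)$. The cover is *$w$-consistent* if some such $\mu$ satisfies

$$\mu\big(\mathbf 1[(z_u,z_v)\in R_a]\big)=1\qquad\text{for every arc }a=(u,v). \tag{4}$$

The *product* of two covers of $G$ uses pairs of labels and imposes both relations.

**Lemma 6** *A product of $w$-consistent covers of $G$ is $w$-consistent. A $w$-consistent cover of a $w$-consistent cover of $G$ is a $w$-consistent cover of $G$.*

**Proof:** Let $\mu$ and $\nu$ be the two pseudo-expectations, on labelings $z\in\Omega$ and $y\in\Omega'$. A Kronecker product of positive semidefinite matrices is positive semidefinite. Hence $\mu\otimes\nu$ is nonnegative on squares of functions in $L_w(\Omega)\otimes L_w(\Omega')$.

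Give node $v$ the label $(z_v,y_v)$ in the first case and $(z_v,y_{(v,z_v)})$ in the second. A function of at most $w$ such labels belongs to $L_w(\Omega)\otimes L_w(\Omega')$, as we see by summing over the possible values of the relevant $z_v$. Thus $\mu\otimes\nu$ induces a pseudo-expectation of level $w$.

In both cases, the indicator of the new relation on $a=(u,v)$ is a sum, over $(\sigma,\sigma')\in R_a$, of $\mathbf 1[z_u=\sigma,z_v=\sigma']$ times the indicator of a relation of the second cover. The last factor has $\nu$-value one, so (4) follows. ■

**Lemma 7** *Let $F$ be a connected undirected subgraph of $G-T$ with treewidth at least $3w$. There is a $w$-consistent cover of $G$ in which no labeling satisfies, for every edge of $F$, the relation of an arc joining its ends.*

**Proof:** We work modulo 2. Choose bits $b_v$ on the nodes of $F$ with sum one. A label of a node $v$ of $F$ is a vector of bits $z_{v,e}$, one for each edge $e$ of $F$ at $v$. Other nodes have one label. On each arc joining the ends of an edge $e=uv$ of $F$, impose

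$$z_{u,e}+z_{v,e}=0,\qquad\sum_{e'}z_{u,e'}=b_u,\qquad\sum_{e'}z_{v,e'}=b_v. \tag{5}$$

Other arcs allow all pairs. Adding the equations of all edges and all nodes, once each, gives $0=1$. Hence no labeling satisfies them all.

For a vector of bits $\alpha=(\alpha_{v,e})$, let $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. These characters form a basis of the functions on $\Omega$. The *support* of $\alpha$ is the set of nodes $v$ with some $\alpha_{v,e}\ne0$. Let $\partial\alpha$ be the set of edges $e=uv$ with $\alpha_{u,e}\ne\alpha_{v,e}$. Call $\alpha$ a *cut vector* if $\partial\alpha$ is the set of edges between some node set $U$ of $F$ and its complement. Cut vectors form a subspace. Since $F$ is connected, $U$ is unique up to complementation.

Let $\beta$ be a haven of $F$. Suppose the support of a cut vector $\alpha$ lies in a set $W$ of at most $3w$ nodes. Every edge of $\partial\alpha$ meets $W$, so $\beta(W)$ lies on one side of the cut. Let $U(\alpha)$ be the other side. By the monotonicity of $\beta$, this choice does not depend on $W$. Set

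$$\mu(\chi_\alpha)=(-1)^{\sum_{v\in U(\alpha)}b_v}$$

for these vectors, and $\mu(\chi_\alpha)=0$ for all others. Since $U(0)=\emptyset$, we have $\mu(1)=1$.

The space $L_w(\Omega)$ is spanned by the characters whose support has at most $w$ nodes. Call two such vectors equivalent if their sum is a cut vector. Let $\alpha,\alpha',\alpha_0$ be equivalent, and let $W$ be the union of their supports. The sets $U(\alpha+\alpha')$, $U(\alpha+\alpha_0)$ and $U(\alpha'+\alpha_0)$ all avoid $\beta(W)$, so the first is the symmetric difference of the other two. Therefore

$$\mu(\chi_\alpha\chi_{\alpha'})=\mu(\chi_{\alpha+\alpha_0})\,\mu(\chi_{\alpha'+\alpha_0}).$$

Fixing one $\alpha_0$ in each class shows that the matrix $\big(\mu(\chi_\alpha\chi_{\alpha'})\big)$ is block diagonal with positive semidefinite blocks of rank one. Thus $\mu$ has level $w$.

Finally, the indicator of (5) is the average of eight functions $(-1)^{\alpha\cdot z+c}$, one for each sum $\alpha\cdot z=c$ of a subset of the three equations. Let $U\subseteq\{u,v\}$ contain the nodes whose equations are in the subset. Then $\partial\alpha$ is the cut of $U$, and $c=\sum_{t\in U}b_t$. Since $U$ avoids $\beta(\{u,v\})$, we have $U=U(\alpha)$. Each of the eight functions thus has $\mu$-value one, which proves (4). ■

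A single cover is not enough, because a routing can escape the parity equations by using several copies of a node. Repeating the construction makes this escape expensive.

**Proposition 8** *Suppose all fixed costs $f_a^s$ are at least $\varepsilon>0$, and $Z_{3w}>\rho Z$. Then $G$ has a $w$-consistent cover in which every routing costs more than $\rho Z$.*

**Proof:** Let $G_0=G$ and $M=\lceil2\rho Z/\varepsilon\rceil$. Let $G_{j+1}$ be the product of the covers of $G_j$ given by Lemma 7, over all connected subgraphs of $G_j-T$ with treewidth at least $3w$. If there are none, let $G_{j+1}=G_j$. By Lemma 6, $G_M$ is a $w$-consistent cover of $G$.

Suppose a routing in $G_M$ costs at most $\rho Z$. The union $H_M$ of its paths has at most $\rho Z/\varepsilon$ arcs, and hence at most $M$ nodes. Let $H_j$ be its image in $G_j$. The node counts of $H_0,\dots,H_M$ are nondecreasing and lie between $1$ and $M$. Consequently, some $H_j$ and $H_{j+1}$ have equally many nodes.

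Then $H_{j+1}$ gives each node of $H_j$ a single label, and these labels satisfy the relation of every arc of $H_j$. By the construction of $G_{j+1}$, no component of $H_j-T$ has treewidth $3w$ or more. So $H_j$ is a layout of width less than $3w$. By Lemma 4(ii) it costs at most $\rho Z$, a contradiction. ■

### 4.2 From Covers to Formulations

Let $\Omega=\Sigma_1\times\dots\times\Sigma_m$ and $N\ge1$. A *table* $x$ has an entry $x_{v,j}\in\Sigma_v$ for each $v\le m$ and $j\le N$. An index vector $i\in\{1,\dots,N\}^m$ selects the labeling $x[i]=(x_{v,i_v})_v$.

The next lemma is proved in the Appendix. Its exponent does not depend on the sizes of the label sets, which is essential because Proposition 8 makes them very large.

**Lemma 9** *Let $\mu$ be a pseudo-expectation of level $w$ on $\Omega$, and let $\varphi:\Omega\to\mathbb R$ satisfy $\mu(\varphi)<0$. There is a constant $c>0$, independent of $N$, with the following property. If positive semidefinite matrices $X_i,Y_x$ of order $r$ satisfy $\varphi(x[i])=\operatorname{Tr}(X_iY_x)$ for all $i$ and $x$, then $r(\log 2r)^{w+1}\ge cN^{w+1}$.*

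**Proof of the lower bound in Theorem 1:** Write $\omega=\omega(K,\rho)$. We may assume $\omega\ge4$. Let $w=\lceil\omega/3\rceil-1$, so that $1\le w$ and $3w<\omega$. Some instance with at most $K$ commodities has $Z_{3w}>\rho Z$. This inequality survives the addition of a sufficiently small $\varepsilon>0$ to every fixed cost.

For the modified instance, take the cover given by Proposition 8 and its pseudo-expectation $\mu$. Choose $\theta>Z$ so that every routing in the cover costs at least $\rho\theta$. Choose $\Lambda\ge\max(1,\rho\theta/\varepsilon)$.

Form a network $G^N$ by replacing each nonterminal node $v$ of $G$ with copies $(v,1),\dots,(v,N)$. For each arc $a=(u,v)$, join every copy of $u$ to every copy of $v$ by an arc of cost $g_a$. The network has $O(N)$ nodes and the same commodities.

A table $x$ labels the copies, and the terminals keep their unique labels. Let $\lambda^x$ give weight $1$ to the arcs whose end labels satisfy the corresponding relation, and weight $\Lambda$ to the others. A routing that uses one of the latter costs at least $\Lambda\varepsilon$. Any other routing maps into the cover. By Lemma 4(ii), the optimum of $G^N$ with weights $\lambda^x$ is at least $\rho\theta$.

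Let $Q$ be a formulation for $G^N$ with size $r$ and gap at most $\rho$. Then $\lambda^x\cdot\gamma\ge\theta$ is valid on $Q$ for every $x$.

Let $\gamma^*$ be the cost vector of an optimal routing in $G$. Placing this routing on the copies $(v,i_v)$ gives a cost vector $\gamma^i\in Q$. We have $\lambda^x\cdot\gamma^i-\theta=\varphi(x[i])$, where

$$\varphi(z)=Z-\theta+(\Lambda-1)\sum_{a=(u,v)}\gamma_a^*\,\mathbf 1[(z_u,z_v)\notin R_a].$$

By (4), $\mu(\varphi)=Z-\theta<0$.

We now apply the usual factorization argument [18, 26]. After restricting to the smallest face of the semidefinite cone that contains the feasible matrices, we may assume that one of them is positive definite. By semidefinite duality, the function $\lambda^x\cdot\gamma-\theta$ equals $\operatorname{Tr}(XY_x)+t_x$ on all feasible matrices $X$, for some $Y_x\succeq0$ and $t_x\ge0$. Choose a feasible matrix with image $\gamma^i$ for each $i$, and add one diagonal entry for $t_x$. This gives a factorization of $\varphi(x[i])$ of order at most $r+1$.

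Lemma 9 now yields $r\ge N^{w+1-o(1)}$. Hence $\tau_{SDP}(K,\rho)\ge w+1\ge\omega/3$. ■

## 5 The Required Width

### 5.1 Upper Bounds

The following separator lemma uses the random partition of Călinescu, Karloff and Rabani [5].

**Lemma 10** *Let $H$ be the union of $K$ directed paths, each a shortest path in $H$ for given positive arc lengths. For every set $X$ of $p\ge2$ nodes, there is a set $W$ of at most $K(29+8\ln p)$ nodes such that each undirected component of $H-W$ contains at most $5p/6$ nodes of $X$.*

**Proof:** Let $\operatorname{dist}$ be the distance in $H$, truncated at a number larger than the total arc length. Define the balls $B^+(v,s)=\{u:\operatorname{dist}(v,u)\le s\}$ and $B^-(v,s)=\{u:\operatorname{dist}(u,v)\le s\}$. A ball is *heavy* if it contains more than $2p/3$ nodes of $X$.

Let $r$ be the least radius at which both balls around some node $z$ are heavy. Then $r>0$. Write $R(t)=B^+(z,t)\cap B^-(z,t)$, and note that $R(r)$ contains more than $p/3$ nodes of $X$.

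By the choice of $r$, each node has no heavy out-ball of radius below $r$, or no heavy in-ball of radius below $r$. Reversing all arcs if necessary, we find at least $p/6$ nodes of $X\cap R(r)$ of the first kind. Call them *centers*.

Choose $s\in[0,r)$, $t\in[r,2r]$ and an order of the centers, uniformly and independently. Let $Y_j$ be the union of the balls $B^+(x,s)$ around the first $j$ centers. Take the first $j$ for which $U=Y_j\cap R(t)$ contains at least $p/6$ nodes of $X$. Each ball adds at most $2p/3$ of them, so both $U$ and its complement contain at most $5p/6$.

We count the arcs of one path that have exactly one end in $U$. There are none if the path misses $R(2r)$. Otherwise, let $P$ be its portion between its first and last nodes in $R(2r)$. This portion is a shortest path, so its length is at most $4r$. At most two crossing arcs lie outside $P$.

An arc $(u,v)$ of length $\ell$ leaves $B^+(z,t)$ with probability at most $\ell/r$. It enters $B^-(z,t)$ with probability at most $\ell/r$.

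If the arc leaves $Y_j$, then the first center $x$ whose ball contains $u$ satisfies $\operatorname{dist}(x,u)\le s<\operatorname{dist}(x,u)+\ell$. For the $i$-th closest center to $u$, this condition has probability at most $\ell/r$. That center must also precede the $i-1$ closer ones, an independent event of probability $1/i$. The arc therefore leaves $Y_j$ with probability at most $(1+\ln p)\ell/r$.

The numbers of times that $P$ enters and leaves a set differ by at most one. The expected number of crossings of $U$ by the whole path is thus at most

$$2+9+9+\big(8(1+\ln p)+1\big)=29+8\ln p.$$

Take an outcome in which the total over all paths is at most its expectation. Let $W$ contain one end of each crossing arc. ■

**Proposition 11** *The upper bounds of Theorem 2 hold.*

**Proof:** Let $H$ be the union of the paths given by Lemma 4(i). It is a layout of cost $Z$.

(a) Choose an integer $p=O(K\log 2K)$ with $K(29+8\ln p)<p/6$. Suppose $H$ has treewidth at least $2p$, and let $\beta$ be a haven. Among the sets $X$ of at most $p$ nodes, choose one that minimizes $|\beta(X)|$. Every minimizer has exactly $p$ nodes, since otherwise we could add a node of $\beta(X)$.

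Take $W$ from Lemma 10 and let $X'=W\cup(X\cap\beta(W))$, so that $|X'|<p$. The connected set $\beta(X')$ lies in $\beta(W)$ and hence avoids $X\cup W$. It contains $\beta(X\cup W)$, so the two sets are equal. Thus $\beta(X')\subseteq\beta(X)$, and $X'$ is a minimizer with fewer than $p$ nodes. This contradiction shows that $H$ has treewidth less than $2p$.

(b) Divide the commodities into $\lfloor\rho\rfloor$ groups of size $O(K/\rho)$. Apply (a) to each group, whose optimal cost is at most $Z$. Take the disjoint union of the resulting layouts and identify all copies of each terminal.

(c) While some node lies on at least $\sqrt K$ of the remaining paths, remove those paths. This happens at most $\sqrt K$ times. By the uniqueness of shortest paths, the paths removed in one step form an in-tree before that node and an out-tree after it. Join separate copies of the two trees at their root. The result is a tree that carries these commodities at cost at most $2Z$.

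Give each path that remains its own copy. Each arc lies on fewer than $\sqrt K$ of these paths, so together they cost at most $\sqrt K Z$. After identifying all copies of each terminal, we have a layout of width at most one and cost at most $3\sqrt KZ$. ■

### 5.2 Lower Bounds

We need a graph that is dense as a whole but sparse on every small set of nodes.

**Lemma 12** *Let $w\ge1$ and $\Delta\ge2$ be integers, and let $q=\lceil\log_2\Delta\rceil+10$. There is a simple bipartite graph with $8w\Delta$ nodes, $m=2w\Delta^2$ edges and maximum degree at most $9\Delta$, in which every set of $s\le4w$ nodes spans at most $qs$ edges.*

**Proof:** Put $4w\Delta$ nodes on each side and include each edge independently with probability $1/(4w)$. The expected number of edges is $2m$.

Let $t=s/(4w)\le1$. A set of $s$ nodes spans at most $st/4$ edges in expectation, so it spans at least $qs$ edges with probability at most $(\mathrm et/4q)^{qs}\le(t/2)^{qs}$. There are at most $(2\mathrm e\Delta/t)^s$ such sets. The sparsity condition thus fails with probability at most $\sum_{s\ge1}(2\mathrm e\Delta2^{-q})^s<0.01$.

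Delete each edge that has more than $8\Delta$ other edges at one of its ends. By Markov's inequality, at least $1.5m$ edges survive in expectation. The number of edges has second moment at most $2(2m)^2$. By the Cauchy-Schwarz inequality, the outcomes that violate sparsity contribute less than $0.3m$ to the expectation. Hence some outcome satisfies the condition and has at least $m$ surviving edges. Keep exactly $m$ of them. ■

**Lemma 13** *Suppose a graph has treewidth at most $w$, and every set of $s\le4w$ nodes spans at most $qs$ edges. Then it has at most $2q$ times as many edges as nodes.*

**Proof:** The claim is immediate for at most $w$ nodes. Otherwise, take a nice tree decomposition with empty root and leaf bags. For each tree node $t$, let $W_t$ contain the graph nodes that occur below $t$ but not in its bag. Going up the tree, $|W_t|$ grows by at most one or is the sum of the values at two children.

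A lowest $t$ with $|W_t|\ge w+1$ therefore has $|W_t|\le2w$. All edges that meet $W_t$ lie within $W_t$ and the bag of $t$. These contain at most $2|W_t|\le4w$ nodes, and so span at most $2q|W_t|$ edges. Delete $W_t$ and apply induction. ■

**Proposition 14** *The lower bounds of Theorem 2 hold.*

**Proof:** Let $B$ be a simple bipartite graph with $m$ edges. Direct its edges from left to right and give them cost zero. For each left node $u$, add an arc $(u',u)$ with fixed charge one. For each right node $v$, add an arc $(v,v')$ with fixed charge one. All demands will equal one, and only primed nodes will be terminals.

We first record a counting fact. Take a routing in a layout of width at most $w$, and suppose it uses copies of $m'$ distinct edges of $B$. Select one used copy of each. The selected arcs form a graph $B'$ with $m'$ edges and treewidth at most $w$. Each node of $B'$ is entered or left by its own used arc of fixed charge one.

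A graph of treewidth at most $w$ has at most $w$ times as many edges as nodes, so the fixed charges total at least $m'/w$. If $B$ comes from Lemma 12, then $B'$ inherits its sparsity condition, because distinct edges of $B'$ have distinct images. In that case, Lemma 13 shows that

$$\text{the fixed charges total at least }m'/(2q). \tag{6}$$

(c) Let $B$ be complete bipartite with $a=\lfloor\sqrt K\rfloor$ nodes on each side. For each edge $uv$, introduce a commodity from $u'$ to $v'$. Then $Z=2a$ and $Z_w\ge a^2/w$, so $Z_w\le\rho Z$ requires $w\ge a/(2\rho)$.

(b) Take $B$ from Lemma 12, again with one commodity per edge. Then $Z\le8w\Delta$, and (6) gives $Z_w\ge w\Delta^2/q$. Choose $\Delta=O(\rho\log2\rho)$ with $\Delta>10q\rho$. We obtain $Z_w>\rho Z$ with $2w\Delta^2$ commodities, for every $w\ge1$. Hence $\omega(K,\rho)\ge K/(2\Delta^2)$.

(a) Fix $\rho$, keep this $\Delta$, and let $w$ be large. We reduce the number of commodities by making each one traverse many edges of $B$. Let $\ell$ be the largest integer for which $R=2\ell(\Delta+1)$ satisfies $(18\Delta)^{R+2}\le\sqrt m$. For fixed $\Delta$, we have $\ell=\Theta(\log w)$.

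We partition the edges into *chains* $u_1v_1,\dots,u_jv_j$ with $j\le\ell$. Consecutive edges of a chain are joined by a new edge $v_iu_{i+1}$, called a *connector*. Let $B^+$ be the undirected graph formed by $B$ and the connectors added so far. Its maximum degree is at most $18\Delta$.

While more than $\sqrt m$ edges are unused, start a new chain if there is no unfinished one. Otherwise, extend the current chain by an unused edge whose left end is at distance more than $R$ in $B^+$ from the end of the chain. Such an edge exists, since at most $(18\Delta)^{R+2}$ edges are excluded. A chain is finished when it has $\ell$ edges. At the end, make each unused edge a chain by itself.

There are at most $m/\ell+1+\sqrt m=O(w/\log w)$ chains. Since $R>2\ell$, each chain with its connectors is a simple path. Every cycle of $B^+$ that contains a connector has more than $R$ edges, as we see by considering its most recently added connector.

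For each connector $vu$, add the arc $(v',u')$ to the network, with linear cost $1/\Delta$ per unit. Give each chain a commodity from $u_1'$ to $v_j'$. Routing along the chains shows that

$$Z\le8w\Delta+m/\Delta=10w\Delta.$$

Any path for a commodity corresponds to a path in $B^+$ that alternates between edges of $B$ and connectors. Suppose it differs from the chain and has $t$ connectors. From the first node where the two paths diverge to the next node where it meets the chain, they enclose a cycle. The graph $B^+$ is simple, so one of the two segments has at least two edges and contains a connector. Hence $(2t+1)+(2\ell-1)>R$, which gives $t>\ell\Delta$.

Now consider a routing in a layout of width at most $w$. If the image walk of a commodity misses an edge of its chain, that walk contains a different path, and the commodity pays more than $\ell$ in linear costs. Suppose the chains of such commodities contain $m_1$ edges in total. By (6), the routing costs at least

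$$m_1+\frac{m-m_1}{2q}\ \ge\ \frac{w\Delta^2}{q}\ >\ \rho Z.$$

Thus $Z_w>\rho Z$ on an instance with $O(w/\log w)$ commodities. Taking $w=\lfloor cK\log K\rfloor$, with $c=c(\rho)>0$ sufficiently small, completes the proof. ■

## 6 Conclusions

For uncapacitated concave-cost flows on directed networks with a fixed number of commodities, one combinatorial parameter governs the trade-off between the size and the gap of all linear and semidefinite formulations. In the worst case, the results have the following consequences for choosing a model.

- For every target gap, a scaled nested model has the best possible size exponent up to absolute constants. Semidefinite constraints do not change its order.
- The nested model of width $O(K\log K)$ is exact. In particular, the optimal cost can be computed in polynomial time for every fixed $K$.
- Accepting a constant gap, however large, saves only a constant factor in the exponent.
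- No strengthening of the extended model of [11] can guarantee a gap of $o(\sqrt K)$ while its size has an exponent independent of $K$.

The proof of Theorem 1 only rescales costs, adds fixed charges and copies nonterminal nodes. It therefore also holds within the class of acyclic networks, and within the class of pure fixed-charge costs. For pure fixed charges, the bound of [17] and the instances of Proposition 14(b) give the exponent $\Theta(K)$ for every fixed gap. The factor $\log K$ thus comes from the variable costs.

Theorem 2(b) leaves the exact order of $\omega(K,\rho)$ open at intermediate gaps. The constants in the size of the nested model grow exponentially with $K$, so we do not propose it as a computational method. Our lower bounds carry over to the more general capacitated and non-concave problems of [11], but we claim no upper bounds for them.

## Appendix: Proof of the Factorization Bound

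We prove Lemma 9 by the method of Lee, Raghavendra and Steurer [20]. We first replace one side of the factorization by a matrix polynomial of low degree, and then restrict that polynomial to the selected coordinates. Throughout, $i$ and $x$ are uniform and independent, and $\|\cdot\|$ is the Frobenius norm. Constants may depend on $\Omega$, $\mu$, $\varphi$ and $w$, but not on $N$ or $r$.

*Normalization.* Let $D:\Omega\to\mathbb R$ be the density of $\mu$ with respect to the uniform distribution. For every fixed $i$ and every function $p$, we then have $\mathbb E_x\,D(x[i])\,p(x[i])=\mu(p)$. The factorization implies $\varphi\ge0$. Put

$$a=\max|D|,\qquad\Phi=\max\varphi>0,\qquad\eta=-\mu(\varphi)/(8\Phi)>0.$$

Restrict all matrices to the range of $S=\mathbb E_iX_i$. Replace $X_i$ by $S^{-1/2}X_iS^{-1/2}$ and $Y_x$ by $S^{1/2}Y_xS^{1/2}$. The factorization is preserved, its order is at most $r$, and now $\mathbb E_iX_i=I$. It follows that $\operatorname{Tr}Y_x=\mathbb E_i\varphi(x[i])\le\Phi$.

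At least half of the indices satisfy $\operatorname{Tr}X_i\le2r$. Replace the other $X_i$ by zero, so that $X_i\preceq2rI$ and $\mathbb E_iX_i\preceq I$. Define

$$F(x)=\mathbb E_i\,D(x[i])\,X_i .$$

Then $-aI\preceq F(x)\preceq aI$, and

$$\mathbb E_x\operatorname{Tr}\big(F(x)Y_x\big)\le\mu(\varphi)/2=-4\eta\Phi .$$

Let $\xi(x)\in[0,a]$ be the negative part of the least eigenvalue of $F(x)$. Since $\operatorname{Tr}(F(x)Y_x)\ge-\xi(x)\Phi$, we have $\mathbb E\,\xi\ge4\eta$. Hence $\xi\ge3\eta$ with probability at least $\eta/a$.

*A polynomial of low degree.* Let $P(x)=(aI-F(x))^k$. An eigenvalue $t$ of $F$ contributes $(t+\eta)(a-t)^{2k}$ to $\operatorname{Tr}\big((F+\eta I)P^2\big)$. This contribution is always at most $(a+\eta)^{2k+1}$, and it is at most $-2\eta(a+3\eta)^{2k}$ when $t\le-3\eta$. Therefore

$$\mathbb E_x\operatorname{Tr}\big((F+\eta I)P^2\big)\le r(a+\eta)^{2k+1}-\frac{2\eta^2}{a}(a+3\eta)^{2k}.$$

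The right side is negative for some positive integer $k=O(\log2r)$. With $b^2=\mathbb E_x\|P\|^2$, we obtain $b>0$ and

$$\mathbb E_{i,x}\,D(x[i])\,\|X_i^{1/2}P(x)\|^2=\mathbb E_x\operatorname{Tr}(FP^2)<-\eta b^2. \tag{7}$$

*Restriction.* For each $\Sigma_v$, choose an orthonormal basis of functions that contains the constant function. Expand $P$ in the resulting product basis of functions of $x$. Each entry of $F$ is a sum of functions that involve at most one coordinate $x_{v,j}$ for each $v$. Each basis function that occurs in $P$ therefore involves at most $k$ coordinates for each $v$.

Let $P_i^+$ be the part of the expansion that involves more than $w$ of the selected coordinates $x_{v,i_v}$. A given basis function belongs to this part with probability at most $2^m(k/N)^{w+1}$ over $i$. Put $U=X_i^{1/2}P$ and $W=X_i^{1/2}P_i^+$. By Parseval's identity and the bounds on $X_i$,

$$\mathbb E\|U\|^2\le b^2,\qquad\mathbb E\|W\|^2\le\delta^2b^2,\qquad\text{where }\delta^2=2^{m+1}r\,(k/N)^{w+1}.$$

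Fix $i$ and all unselected coordinates of $x$. Each entry of $U-W$ is then a function of $x[i]$ in $L_w(\Omega)$. Since $\mu$ has level $w$, we get $\mathbb E\,D(x[i])\|U-W\|^2\ge0$. The identity

$$\|U\|^2=\|U-W\|^2+2\langle U,W\rangle-\|W\|^2$$

and the Cauchy-Schwarz inequality now give

$$\mathbb E\,D(x[i])\,\|U\|^2\ge-a(2\delta+\delta^2)\,b^2 .$$

Comparison with (7) shows that $2\delta+\delta^2>\eta/a$. Thus $\delta$ is bounded below by a positive constant, and $rk^{w+1}=\Omega(N^{w+1})$. Since $k=O(\log2r)$, the lemma follows. ■
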